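# LOWER BOUNDS FOR THE BILEVEL CALIBRATION OF POINT SPREAD FUNCTIONS WITH TWO AND THREE TAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Wu calibrate a point spread function by a bilevel program whose lower level is deconvolution with discrete isotropic total variation. Their optimality condition is M-stationarity, whereas their algorithm aims at C-stationarity and comes without a rate. We prove worst-case lower bounds for this model, with arbitrary fixed positive lower-level weights and with the images and the tolerance given in binary. For a point spread function with three taps, approaching an approximately C-stationary point is CLS-hard, approaching an approximately M- or B-stationary point is PLS-hard, and the corresponding task for the smoothed model is CLS-complete. With two taps all these tasks take polynomial time. Yet it is then NP-hard to locate an optimal tap weight in $[0,1]$ within any fixed distance below the trivial $1/2$. The proofs show that a suitable observed image makes the lower-level problem evaluate and differentiate any given ReLU network with at most two inputs.

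## 1. Introduction

When a blurred image is accompanied by a reference image, the point spread function (PSF) can be calibrated by asking that the total-variation (TV) reconstruction resemble the reference. Hintermüller and Wu [9] analyzed this bilevel program. They derived B-, M- and C-stationarity conditions, proved that a hybrid projected gradient method has a C-stationary accumulation point if its multipliers remain bounded, and computed with a smoothed model. Further stationarity results and algorithms for TV-constrained problems appear in [2, 3, 15]. It is natural to ask whether a stationary PSF can be reached in time polynomial in the image size and the number of digits requested, and whether M-stationarity can be obtained at the price of solving the smoothed model.

Many hardness results are available for less structured problems. General bilevel programs are studied in [1]. Bilevel linear programming is NP-hard with a single upper-level variable [14]. So is tuning one lasso parameter [13], a result that builds on the exponential solution paths of [12]. Approximate KKT points of smooth functions on a square are complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [6], as are KKT points of box-constrained quadratic programs [7]. Approximate stationary points in the whole plane are PLS-complete [10]. Each of these reductions is free to choose matrices, polynomials or circuits. In PSF calibration the operators are fixed, local and uniformly well conditioned, and only two images can be chosen. We know of no earlier lower bound for this model.

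We consider PSFs supported on $\{0,e_1\}$ (two taps) or $\{0,e_1,e_2\}$ (three taps), with forward differences of unit mesh size and fixed regularization weights.

- With three taps, coming within $\varepsilon$ of an $\varepsilon$-C-stationary point is CLS-hard, and the smoothed task is CLS-complete (Theorem 5.2).
- With three taps, the same task for M- or B-stationarity is PLS-hard (Theorem 5.3). It therefore does not reduce to the smoothed task unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.
- With two taps, all these tasks are polynomial. However, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm guarantees a smaller constant distance to an optimal PSF than the guess $(\frac12,\frac12)$ does (Theorem 5.4).

These are worst-case statements. The hard images have polynomially bounded intensities, not normalized to $[0,1]$, and exponentially fine details. The stationarity bounds concern exponentially small $\varepsilon$, which Remark 5.5 shows to be unavoidable for such intensities. For the unsmoothed three-tap tasks we prove hardness only, not membership in a class.

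The mechanism comes from the isotropy of the TV term. Where the image gradient is very small but nonzero, this term almost prevents it from rotating, which imposes a linear relation among three pixels. The observation selects these relations, and biactive pixels act as rectifiers.

Several other ingredients are borrowed. Geometrically decreasing gate weights (an idea attributed in [7] to Krentel), derivatives with ambiguous slopes at kinks, and the assembly of a function from steep-sided local pieces follow Fearnley, Goldberg, Hollender and Savani [7]. Encoding an assignment in the digits of one variable follows [14]. Planar drawings of local search appear in [6, 10, 11].

Section 2 states the model and linearizes its stationarity conditions. Section 3 places a network inside the lower-level problem, and section 4 constructs the reference image. The complexity results are derived in section 5.

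## 2. The calibration model and its stationarity conditions

Fix rational $\alpha,\mu>0$. Images live on a finite square $\Omega\subset\mathbb Z^2$ and are extended by zero. For $j\in\Omega$ let $(\nabla u)_j=(u_{j+e_1}-u_j,\ u_{j+e_2}-u_j)$. Norms without a subscript are Euclidean, and $\perp$ denotes rotation by a right angle. For $d\in\{1,2\}$, the PSF $h$ with $d+1$ taps is parameterized by $t\in Q=\{t\in\mathbb R^d:t\ge0,\ \sum_k t_k\le1\}$ through
$$(K(t)u)_j=u_j+\sum_{k\le d}t_k(u_{j-e_k}-u_j).$$
The lower-level problem is
$$\min_u\ \frac\mu2\|\nabla u\|^2+\frac12\|K(t)u-z\|^2+\alpha\sum_{j\in\Omega}\varphi_\gamma((\nabla u)_j).\tag{1}$$
Here $\varphi_0(s)=|s|$. For $\gamma>0$ we use the smoothing of [9], which equals $\frac{3|s|^2}{4\gamma}-\frac{|s|^4}{8\gamma^3}$ for $|s|<\gamma$ and $|s|-\frac{3\gamma}8$ otherwise. With $u$ the solution of (1), the upper level minimizes
$$\widehat J_\gamma(t)=\tfrac12\|u-u_{\rm ref}\|^2+R(t)\qquad\text{over }t\in Q.$$
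The regularizer $R$ is any fixed rational polynomial of degree at most two. This covers the choice $\frac\beta2\|\nabla h\|^2$ of [9, section 6.2].

Put $A(t)=K(t)^\top K(t)+\mu\nabla^\top\nabla$ and $F(u,t)=A(t)u-K(t)^\top z$. A *state* at $t$ is a pair $(u,p)$ with
$$F(u,t)+\alpha\nabla^\top p=0,\qquad p_j\in\partial\varphi_\gamma((\nabla u)_j).\tag{2}$$
The image $u$ is unique, but $p$ need not be. Always $|(\nabla u)_j|p_j=|p_j|(\nabla u)_j$ and $|p_j|\le1$, with $|p_j|=1$ if $|(\nabla u)_j|>\gamma$.

The letters $c,C$ denote positive constants depending only on $\alpha,\mu,R$. If $j+e_1+e_2\in\Omega$, then
$$|u_j|\le|(K(t)u)_{j+e_1+e_2}|+|(\nabla u)_j|+|(\nabla u)_{j+e_1}|,$$
and otherwise $|u_j|\le|(\nabla u)_j|$. Hence $cI\le A(t)\le CI$. Let $u'$ solve the unsmoothed problem with data $(t',z')$. Strong convexity and $0\le\varphi_0-\varphi_\gamma\le\gamma$ give
$$\|u\|\le C\|z\|,\qquad\|u-u'\|\le C\big(\|z'\||t-t'|+\|z-z'\|+\sqrt{\gamma|\Omega|}\big).\tag{3}$$
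The ellipsoid method [8] approximates $u$ in time polynomial in the input length and the number of digits.

**Definition 2.1** (Approximate stationarity). Let $t\in Q$, and let $\xi$ range over the feasible directions at $t$.

(a) If $\widehat J_\gamma'(t;\xi)\ge-\varepsilon|\xi|$ for all $\xi$, then $t$ is *$\varepsilon$-B-stationary* when $\gamma=0$, and *$\varepsilon$-stationary* when $\gamma>0$.

(b) For $\gamma=0$, the point $t$ is *$\varepsilon$-C-stationary* if there are a state $(u,p)$ and multipliers $v,w$ such that
$$A(t)v+\alpha\nabla^\top w=u_{\rm ref}-u,\qquad DR(t)\xi+\langle v,D_tF(u,t)\xi\rangle\ge-\varepsilon|\xi|\quad\text{for all }\xi,$$
and the following pixelwise conditions hold:

- $w_j=(I-p_jp_j^\top)(\nabla v)_j/|(\nabla u)_j|$ if $(\nabla u)_j\neq0$;
- $(\nabla v)_j=0$ if $|p_j|<1$;
- $(\nabla v)_j\in\mathbb Rp_j$ and $\langle w_j,(\nabla v)_j\rangle\ge0$ at the remaining, *biactive*, pixels.

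(c) It is *$\varepsilon$-M-stationary* if, in addition, $\langle p_j,(\nabla v)_j\rangle<0$ at each biactive pixel with $\langle w_j,(\nabla v)_j\rangle>0$.

For $\varepsilon=0$ these are the explicit conditions (16) and (18)–(21) of [9]. Each concept defines a *search problem*: given rational $z,u_{\rm ref},\varepsilon>0$ (and $\gamma$) in binary, find a rational point within distance $\varepsilon$ of a point with that property.

We quote two facts from [9, Theorems 3.4 and 4.2]. The function $\widehat J_0$ is Lipschitz and directionally differentiable. For any $C^1$ upper-level objective, local minimizers are M-stationary.

An $\varepsilon$-B-stationary $t$ is thus a strict local minimizer of $\widehat J_0+2\varepsilon|\cdot-t|$. Consequently $\widehat J_0+2\varepsilon(|\cdot-t|^2+\zeta^2)^{1/2}$ has local minimizers tending to $t$ as $\zeta\to0$, and these are $2\varepsilon$-M-stationary. Hardness therefore passes from the C-problem to the M-problem, and from there to the B-problem.

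Given a state, write $\nu_j=p_j/|p_j|$ where $p_j\ne0$. We call $(y,q)$ a *linearized pair* for $\xi$ if
$$\begin{aligned}&A(t)y+\alpha\nabla^\top q=-D_tF(u,t)\xi,\\&|p_j|\langle\nu_j^\perp,(\nabla y)_j\rangle=|(\nabla u)_j|\langle\nu_j^\perp,q_j\rangle&&\text{if }p_j\ne0,\\&\langle\nu_j,q_j\rangle=0&&\text{if }|(\nabla u)_j|>\gamma.\end{aligned}\tag{4}$$

**Lemma 2.2.** *Let $t$ be $\varepsilon$-C-stationary ($\gamma=0$) or $\varepsilon$-stationary ($\gamma>0$). There are a state $(u,p)$ and numbers $m_j\in[0,\infty]$, defined where $p_j\neq0$, with the following properties.*

*(i) If $|(\nabla u)_j|>\gamma$, then $m_j=0$. If $|p_j|<1$, then $m_j\ge(1-|p_j|)/\gamma$, which means $m_j=\infty$ for $\gamma=0$.*

*(ii) Each feasible $\xi$ has a linearized pair with $\|y\|\le C\|z\||\xi|$, $\ DR(t)\xi+\langle u-u_{\rm ref},y\rangle\ge-\varepsilon|\xi|$, and*
$$\langle\nu_j,q_j\rangle=m_j\langle\nu_j,(\nabla y)_j\rangle.\tag{5}$$
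*For $m_j=\infty$, (5) means $\langle\nu_j,(\nabla y)_j\rangle=0$.*

*(iii) If $t$ is $\varepsilon$-M-stationary and $0<m_g<\infty$, there is a linearized pair for $\xi=0$ that satisfies (5) for $j\ne g$ and*
$$\langle p_g,(\nabla y)_g\rangle>0,\qquad c\|y\|^2\le-\langle p_g,q_g\rangle\langle p_g,(\nabla y)_g\rangle,\qquad\langle u-u_{\rm ref},y\rangle>0.$$

*Proof.* For $\gamma>0$, differentiate (2). The Hessian of $\varphi_\gamma$ has tangential eigenvalue $|p_j|/|(\nabla u)_j|$. Let $m_j$ be its radial eigenvalue. For $s=|(\nabla u)_j|/\gamma<1$ we have
$$\gamma m_j=\tfrac32(1-s^2)\ge\tfrac12(1-s)^2(2+s)=1-|p_j|,$$
and for $s\ge1$ we have $m_j=0$. This gives (i) and (ii).

Let $\gamma=0$, and take $p,v,w$ from Definition 2.1. Split the pixels with $(\nabla u)_j=0$ into $I_0$, where $(\nabla v)_j=0$, and the rest $I_1$. Put $m_j=\infty$ on $I_0$, $\ m_j=\langle w_j,(\nabla v)_j\rangle/|(\nabla v)_j|^2$ on $I_1$, and $m_j=0$ elsewhere. On
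$$\mathcal L=\{y:(\nabla y)_j=0\text{ on }I_0,\ (\nabla y)_j\in\mathbb Rp_j\text{ on }I_1\}$$
consider the symmetric coercive form
$$[y,y']=\langle A(t)y,y'\rangle+\alpha\sum_{(\nabla u)_j\ne0}\frac{\langle p_j^\perp,(\nabla y)_j\rangle\langle p_j^\perp,(\nabla y')_j\rangle}{|(\nabla u)_j|}+\alpha\sum_{j\in I_1}m_j\langle(\nabla y)_j,(\nabla y')_j\rangle.$$
Then $v\in\mathcal L$ and $[v,\cdot]=-\langle u-u_{\rm ref},\cdot\rangle$ on $\mathcal L$.

For (ii), solve $[y,\cdot]=-\langle D_tF\xi,\cdot\rangle$ in $\mathcal L$. Introducing Lagrange multipliers for the linear constraints that define $\mathcal L$ yields $q$ with (4) and (5). Coercivity bounds $y$, and symmetry gives $\langle u-u_{\rm ref},y\rangle=\langle v,D_tF\xi\rangle$.

For (iii), solve instead $[y,y']=\alpha\langle p_g,(\nabla y')_g\rangle$ for all $y'\in\mathcal L$. Symmetry and M-stationarity give $\langle u-u_{\rm ref},y\rangle=-\alpha\langle p_g,(\nabla v)_g\rangle>0$, so $y\ne0$. We obtain $q$ as before, now with $\langle p_g,q_g\rangle=m_g\langle p_g,(\nabla y)_g\rangle-1$. Taking $y'=y$ gives the other two inequalities. $\square$

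## 3. Solution mapping for the lower-level problem: Simulation of networks

A *network* with input $x\in\mathbb R^d$ and $r$ neurons consists of rational data defining
$$a(x)=L\lambda(x)+Ex+a^0,\qquad\lambda_i(x)=a_i(x)_+,\qquad f(x)=\ell(x,\lambda(x))+\text{const},$$
where $L$ is strictly lower triangular and $\ell$ is linear. For $d=1$ we pad inputs and $E$ with zeros when convenient.

A vector $\theta\in[0,1]^r$ is *$\tau$-admissible* at $x$ if $\theta_i=1$ whenever $a_i(x)>\tau$, and $\theta_i=0$ whenever $a_i(x)<-\tau$. The chain rule with slopes $\theta$ defines
$$D_\theta f(\xi)=\ell(\xi,\dot\lambda),\qquad\dot\lambda_l=\theta_l(L\dot\lambda+E\xi)_l.$$
The *weight* of neuron $i$ is $\partial_if(\theta)=\ell(0,\dot\lambda)$, where now $\dot\lambda_i=1$ and $\dot\lambda_l=\theta_l(L\dot\lambda)_l$ for $l\ne i$.

In this section a network, a tolerance $\tau\in(0,1)$ and a bound $M\ge2$ are given. We choose negative powers of two $\vartheta,\tau_1,\sigma,t_*$ in this order, each sufficiently small in terms of everything before it. Constants $C_0$ may depend on the network. Constants $C_1$ may also depend on $M$ and $\vartheta$, and constants $C_2$ may further depend on $\tau_1$ and the objects of Lemma 3.1.

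Each such constant is bounded by a product of polynomially many norms of rational matrices of polynomial encoding length, or of their inverses. Its logarithm is thus polynomially bounded. As the number of stages is fixed, all parameters have polynomial encoding length.

### 3.1. Linear maps carried by gradient directions

Call $j+e_1$ and $j+e_2$ the *parents* of $j$, and put $d_j(v)=v_{j+e_1}-v_{j+e_2}$. For a finite $T\subset\mathbb Z^2$, let $T^\circ$ consist of the pixels of $T$ with both parents in $T$. Weights $\omega_j$ on $T^\circ$ define
$$V=\{v\in\mathbb R^T:v_j=\omega_jv_{j+e_1}+(1-\omega_j)v_{j+e_2}\text{ for }j\in T^\circ\}.$$
Membership in $V$ prescribes the gradient directions up to sign, since it means $(\nabla v)_j=d_j(v)(1-\omega_j,-\omega_j)$ on $T^\circ$.

**Lemma 3.1.** *Given $B\in\mathbb Q^{r\times(r+2)}$ of rank $r$ and $\tau_1>0$, one can compute in polynomial time a set $T$, rational weights, rational $X\in V$ and $\delta>0$, "gates" $g_1,\dots,g_r\in T^\circ$, and "probes" $\pi_k^\pm\in T^\circ$ for $k\le r+2$. With $Y(v)_k=v_{\pi_k^+}-v_{\pi_k^-}$, they have the following properties.*

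*(a) On $T^\circ$, $d_j(X)$ vanishes exactly at the gates, where $\omega_j=\frac12$. The $2r$ parents of the gates are distinct and lie outside $T^\circ$.*

*(b) For $v\in V$, both $|\delta^{-1}(d_{g_i}(v))_i-BY(v)|$ and $|Y(\nabla^\top\nabla v)-4Y(v)|$ are at most $\tau_1\|v\|$.*

*(c) For each $k$, some $v^k\in V$ is within $\tau_1$ of $\mathbf 1_{\pi_k^+}-\mathbf 1_{\pi_k^-}$.*

*(d) For each probe $\pi$, the pixels $\pi$, $\pi\pm e_1$, $\pi\pm e_2$, $\pi\pm(e_1-e_2)$ lie in $T^\circ$ and are not gates. With $\bar p=\nabla X/|\nabla X|$ at these pixels, the vector $Y(\nabla\nabla^\top\bar p)_k\in\mathbb R^2$ is within $\tau_1$ of $2e_k$ for $k\le2$, and of $0$ for $k>2$.*

*Proof.* The set $T$ consists of *rows*, which are intervals of consecutive antidiagonals $j_1+j_2=\text{const}$. Each row is ordered by $j_1$, and parents lie in the preceding row. Let $n_0=20r+50$. In this proof, $O(\cdot)$ may depend on $B$ but not on $\delta$.

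*Step 1: elementary operations.* Consider a row with values $x\in\mathbb R^{n_0}$. Append a dummy pixel at one end, and let the next row be the $n_0$ pixels with both parents in the enlarged row. The dummy is not in $T^\circ$, and we give it weight zero. With weights $0$ or $1$ at all pixels but one, we can copy the row while performing one operation
$$x_i\leftarrow x_i+s(x_{i'}-x_i),\qquad|i-i'|=1,\quad s\ne1.\tag{6}$$
Three such operations, with $s=\frac12,2,-1$ and alternating targets, swap two neighbors. Hence arbitrary $i'\neq i$ may be used.

In the coordinates $x_i-x_1$, these operations include nonzero scalings and affine combinations of two coordinates, so they generate all elementary row operations. By Gaussian elimination, every rational automorphism of $\mathbb R^{n_0}/\mathbb R\mathbf 1$ is induced by polynomially many of them, of polynomial encoding length.

*Step 2: the last four rows.* These have lengths $n_0,\dots,n_0-3$ and no dummies. Put the probes at positions $10,20,\dots,20(r+2)$ of the third row. Assign directions $e_{\pi_k^\pm}=\mp e_k$ for $k\le2$, and $e_\pi=e_1$ to the other probes.

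On the four rows set $X^*_j=\langle e_\pi,j-\pi\rangle$ if $|j_1-\pi_1|\le2$ for a probe $\pi$. Fill the rest of each row alternately with $5$ and $6$. Then add $\delta^{-2}$ at every probe. Adjacent entries of a row differ, so there are unique weights whose relations $X^*$ satisfies. The weight at a probe is $\delta^{-2}/d_\pi(X^*)+O(1)$. The two children of a probe put weight $O(\delta^2)$ on it, and all other weights are $O(1)$.

Let $v$ satisfy these relations, with values $x$ on the first of the four rows, and let $\operatorname{osc}x=\max x-\min x$. Then
$$v_j=x_1+O(\operatorname{osc}x)\ \text{ off the probes},\qquad v_\pi=x_1+\delta^{-2}\ell_\pi(x)+O(\operatorname{osc}x),\tag{7}$$
where $\ell_\pi(x)=d_\pi(v)/d_\pi(X^*)$. The parents of a probe copy two adjacent entries of $x$. Thus the $\ell_\pi$ are, up to sign, differences of disjoint pairs of entries, and they do not depend on $\delta$. Each equals $1$ at the first row $x^*$ of $X^*$. It follows that $\Xi x=(\ell_{\pi_k^+}(x)-\ell_{\pi_k^-}(x))_k$ is surjective and annihilates $\mathbf 1$ and $x^*$.

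Up to $O(\delta^2)$, the normalized gradient $\bar p$ of $X^*$ is $-(1,1)/\sqrt2$ at $\pi$, is $e_l$ at $\pi-e_l$, and is $e_\pi$ at the other four pixels listed in (d). To the same accuracy,
$$(\nabla^\top\bar p)_\pi=2+\sqrt2,\qquad(\nabla^\top\bar p)_{\pi+e_l}=-1/\sqrt2-\langle e_\pi,e_l\rangle.$$
This proves (d) for $X^*$.

*Step 3: the preceding rows.* Let $x^0\in\mathbb Z^{n_0}$ be nondecreasing, with ties exactly at the pairs $(2i-1,2i)$, $i\le r$. The top row of $X$ is $x^0/\delta$, followed by a dummy. The second row takes the averages $(x_i+x_{i+1})/2$ for $i<n_0$ and copies $x_{n_0}$. This map is invertible, fixes $\mathbf 1$, and makes $x^0$ strictly increasing. The gate $g_i$ is entry $2i-1$ of the second row.

Let $\Gamma x=(x_{2i}-x_{2i-1})_{i\le r}$. On $\mathbb R^{n_0}/\mathbb R\mathbf 1$, the maps $\Gamma$ and $B\Xi$ are surjective, and their kernels contain the nonzero classes of $x^0$ and $x^*$, respectively. Choose an automorphism $\Pi$ with $B\Xi\Pi=\Gamma$ and $\Pi x^0=x^*$. Append operations (6) so that the total map from the top row induces $\Pi$.

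Next perform $x_i\leftarrow x_1+\delta(x_i-x_1)$ for all $i>1$, using swaps. The resulting row is the first row of Step 2, and on it $X=x^*+\text{const}$. The number of rows before Step 2 is independent of $\delta$, and their weights are $O(1)$.

If $v\in V$ has top row $x$, then (7) gives $Y(v)=\delta^{-1}\Xi\Pi x+O(\delta)|x|$. It also shows that the values at all neighbors of probes agree up to $O(\delta)|x|$. This proves (b) for small $\delta$.

For (c), choose $x'$ with $\ell_{\pi_k^\pm}(x')=\pm1$ and all other $\ell_\pi(x')=0$. The values $\delta^2x'$ on the first row of Step 2 arise from a top row of size $O(\delta)$. With zero dummies all intermediate rows are $O(\delta)$, and (7) gives (c).

*Step 4: removal of ties.* Fix $\delta$ so that (b)–(d) hold with $\tau_1/2$, and go through the operations (6) in order. If adjacent entries of $X$ differ before an operation, the new entry differs from $x_{i'}$. It equals its other neighbor for at most one value of $s$, in which case we replace $s$ by $s+\zeta$. For sufficiently small $\zeta$ this preserves (b)–(d) and the absence of ties in the last four rows. Finally, give each dummy of $X$ the value of its row neighbor plus one. Then (a) holds. $\square$

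### 3.2. The observed image

Let $W=\operatorname{diag}(\vartheta,\dots,\vartheta^r)$, and apply Lemma 3.1 to
$$B=\big[-\vartheta W^2E,\ \ (I-L)^\top W\big].$$
Since $L$ is strictly lower triangular, $\|W^{-2}L^\top W^2\|\le C_0\vartheta^2$. Therefore
$$\|W^{-2}BB^\top-(I-L)\|\le C_0\vartheta^2.\tag{8}$$
Choose a rational image $b$ supported on the probes, with $BY(b)=-2\alpha\vartheta W^2a^0$ and $\|b\|\le C_1$.

Let $\bar u=1+\sigma X$ on $T$. Let $\bar u=0$ at the pixels at $\ell^\infty$-distance one from $T$, all of which are to lie in $\Omega$. Elsewhere $\bar u$ is arbitrary, subject to $|\Omega|+\|\bar u\|\le M$.

Put $\bar p_j=(1,-1)/\sqrt2$ at the gates. At other pixels let $\bar p_j$ be the normalized gradient of $\bar u$, or zero if the gradient vanishes. Then $(\bar u,\bar p)$ is a state at $t=0$, $\gamma=0$ for
$$\bar z=A(0)\bar u+\alpha\nabla^\top\bar p.$$
Let $G=-D_tF(\bar u,0)$, formed with $\bar z$. At a probe, $(G\xi)_\pi$ differs from $\alpha\langle\xi,(\nabla\nabla^\top\bar p)_\pi\rangle$ by at most $C_2\sigma|\xi|$, because $\bar u$ is nearly constant at all pixels involved. By Lemma 3.1(d),
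$$|Y(G\xi)-2\alpha(\xi,0)|\le C_1\tau_1|\xi|.\tag{9}$$

A *rim pixel* is a $j\notin T^\circ$ for which $\{j,j+e_1,j+e_2\}$ meets $T$. At rim pixels $|(\nabla\bar u)_j|\ge\frac12$. At the non-gate pixels of $T^\circ$ we have $\sigma/C_2\le|(\nabla\bar u)_j|\le C_2\sigma$. Set
$$c'=\frac{\delta}{\sqrt2\,\vartheta},\qquad c_i=\frac{1+4\mu}{\sqrt2\,\alpha\,\vartheta^{2i+1}\delta}.$$

**Lemma 3.2.** *There are a rational image $\psi$ supported on the probes and a rational number $f_1$, both bounded by $C_1$, with the following property. Let $y,q,\xi$ and $s\ge0$ be given, put $\Sigma=|\xi|+s+\|y\|$, and assume:*

1. *on $T$, $\ A(0)y+\alpha\nabla^\top q=G\xi+sb$ up to an error of norm at most $\sigma\Sigma$;*
2. *$|q_j|\le C|(\nabla y)_j|$ at rim pixels;*
3. *$|\langle\bar p_j^\perp,(\nabla y)_j\rangle|\le C_2\sigma(\Sigma+|q_j|)$ on $T^\circ$;*
4. *$|\langle\bar p_j,q_j\rangle|\le C_2\sigma|q_j|$ at the non-gate pixels of $T^\circ$.*

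*Then $|q_j|\le C_2\Sigma$ on $T^\circ$. Moreover, $\hat\lambda_i=-c'\langle\bar p_{g_i},q_{g_i}\rangle$ and $\hat s_i=c_i\langle\bar p_{g_i},(\nabla y)_{g_i}\rangle$ satisfy $|\hat s|\le C_1\Sigma$ and*
$$\begin{aligned}|\hat\lambda-\hat s-(L\hat\lambda+E\xi+sa^0)|&\le C_0\vartheta^2|\hat\lambda|+C_1\tau_1\Sigma,\\|\langle\psi,y\rangle-sf_1-\ell(\xi,\hat\lambda)|&\le C_1\tau_1\Sigma.\end{aligned}\tag{10}$$

*Proof.* The functionals $v\mapsto\langle\bar p_j^\perp,(\nabla v)_j\rangle$, $j\in T^\circ$, are nonzero multiples of the relations defining $V$. At a gate, $\langle\bar p_g,(\nabla v)_g\rangle=d_g(v)/\sqrt2$. All these functionals can be prescribed simultaneously, by first choosing the parents of the gates and then solving row by row. They thus have a right inverse of norm at most $C_2$.

Testing assumption 1 with this right inverse, and using assumptions 2 and 4, gives
$$\max_{T^\circ}|q_j|\le C_2\big(\Sigma+\sigma\max_{T^\circ}|q_j|\big).$$
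This proves the bound on $q$. By assumption 3, $y|_T$ is within $C_2\sigma\Sigma$ of $V$. Lemma 3.1(b) therefore holds for $y$ with error $2\tau_1\Sigma$, and in particular $|\hat s|\le C_1\Sigma$.

Now test assumption 1 with $v^k$, and split $\alpha\langle q,\nabla v^k\rangle$ into three parts.

- The rim contributes at most $C\tau_1\Sigma$, because its stencils contain no probe.
- The non-gate pixels of $T^\circ$ contribute at most $C_2\sigma\Sigma$, because $(\nabla v^k)_j\in\mathbb R\bar p_j$.
- The gates contribute $-\alpha\vartheta\sum_i\hat\lambda_i\,d_{g_i}(v^k)/\delta$, where $|d_{g_i}(v^k)/\delta-2B_{ik}|\le C_1\tau_1$.

Together with (9), this gives
$$(1+4\mu)Y(y)=2\alpha\vartheta B^\top\hat\lambda+2\alpha(\xi,0)+sY(b)\tag{11}$$
up to $C_1\tau_1(\Sigma+|\hat\lambda|)$. As $B^\top$ is injective, $|\hat\lambda|\le C_1\Sigma$, so the error is at most $C_1\tau_1\Sigma$.

Multiplying (11) by $W^{-2}B/(2\alpha\vartheta)$ and using (8) gives the first line of (10). The map $(\xi,\hat\lambda)\mapsto\vartheta B^\top\hat\lambda+(\xi,0)$ on $\mathbb R^{2+r}$ is block triangular and invertible. Solving (11) for $\ell(\xi,\hat\lambda)$ defines $\psi$ and $f_1$ and gives the second line. $\square$

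**Theorem 3.3** (Local simulation). *There is a rational $f_0$ with $|f_0|\le C_1$ such that the following holds. Let $0<\eta\le t_*$, $\ 0\le\gamma\le\eta^3$ and $\|z-\bar z-\eta b\|\le\eta^2$. Let $t\in Q$ with $|t|\le t_*$, and put $x=t/\eta$.*

*(i) $|\eta^{-1}\langle\psi,u-\bar u\rangle-f_0-f(x)|\le\tau(1+|x|)$.*

*(ii) If $t$ is as in Lemma 2.2, there is a $\tau(1+|x|)$-admissible $\theta$ such that the pairs of Lemma 2.2(ii) satisfy $|\langle\psi,y\rangle-D_\theta f(\xi)|\le\tau|\xi|$.*

*(iii) If $t$ is $\varepsilon$-M-stationary and $0<\theta_i<1$, then Lemma 2.2(iii) applies at $g_i$. A positive multiple of its pair satisfies $\|y\|\le C_1$ and $|\langle\psi,y\rangle-\partial_if(\theta)|\le\tau$.*

*Proof.* We use one stability fact repeatedly. Suppose $\Theta$ acts componentwise by 1-Lipschitz maps and $\lambda=\Theta(L\lambda+a)+e$. By induction over the neurons, $\lambda$ is within $C_0|e|$ of the solution for $e=0$. A contribution $C_0\vartheta^2|\lambda|$ to $e$ can therefore be absorbed.

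*The state.* Let $(u,p)$ be any state. Apply Lemma 3.2 to $y=u-\bar u$, $q=p-\bar p$, $\xi=t$ and $s=\eta$. By (3),
$$\Sigma\le C_1(|t|+\eta)=C_1\eta(1+|x|).$$
Assumption 1 holds because the remainder is at most $C_1\Sigma^2$.

For small $t_*$, the gradient of $u$ exceeds $\gamma$ in norm at rim pixels and at non-gate pixels of $T^\circ$. There $|q_j|\le2|(\nabla y)_j|/|(\nabla\bar u)_j|\le\sigma$ and $\langle\bar p_j,q_j\rangle=-|q_j|^2/2$. This gives assumptions 2 and 4.

On $T^\circ$ we have $|(\nabla u)_j|\le C_2\sigma$. The quantity $\langle\bar p_j^\perp,(\nabla y)_j\rangle=\langle\bar p_j^\perp,(\nabla u)_j\rangle$ either equals $|(\nabla u)_j|\langle\bar p_j^\perp,q_j\rangle$ or has modulus at most $\gamma$. This gives assumption 3.

The lemma now shows that $|p_j-\bar p_j|\le C_2\Sigma\le\sigma$ at the gates as well. Hence (10) remains valid with $\hat\lambda,\hat s$ replaced by the nonnegative numbers
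$$\tilde\lambda_i=c'(1-|p_{g_i}|),\qquad\tilde s_i=c_i|(\nabla u)_{g_i}|.$$
They satisfy $0\le\tilde\lambda_i-(\tilde\lambda_i-\tilde s_i)_+=\min(\tilde\lambda_i,\tilde s_i)\le c_i\gamma$. Dividing by $\eta$ and using stability, we obtain (i) and
$$|\eta^{-1}(\tilde\lambda-\tilde s)-a(x)|\le\tfrac\tau2(1+|x|).\tag{12}$$

*Linearized pairs.* We have $\|A(t)-A(0)\|+\|D_tF(u,t)+G\|\le C_1t_*$, and $|\nu_j-\bar p_j|\le2\sigma$ on $T^\circ$. By (4), every linearized pair satisfies the assumptions of Lemma 3.2 with $s=0$. Its conclusions remain valid for
$$\dot\lambda_i=-c'\langle\nu_{g_i},q_{g_i}\rangle,\qquad\dot s_i=c_i\langle\nu_{g_i},(\nabla y)_{g_i}\rangle.$$
Relation (5) at $g_i$ reads
$$\dot\lambda_i=\theta_i(\dot\lambda_i-\dot s_i),\qquad\theta_i=\frac{c'm_{g_i}}{c'm_{g_i}+c_i}\in[0,1].$$

If $a_i(x)<-\tau(1+|x|)$, then (12) gives $\tilde s_i\ge\tau\eta/2>c_i\gamma$, so $\theta_i=0$. If $a_i(x)>\tau(1+|x|)$, then $\tilde\lambda_i\ge\tau\eta/2$, and Lemma 2.2(i) gives $1-\theta_i\le2c_i\gamma/(\tau\eta)\le\vartheta^2$. In the latter case replace $\theta_i$ by $1$, which changes nothing if $\gamma=0$. Now $\theta$ is admissible. Since $\Sigma\le C_1|\xi|$ for the pairs of Lemma 2.2(ii), stability and (10) prove (ii).

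For (iii), $0<\theta_i<1$ means $0<m_{g_i}<\infty$. The product $c'c_i$ does not depend on $\delta$, so Lemma 2.2(iii) gives $\dot s_i>0$ and $\|y\|^2\le C_1\dot\lambda_i\dot s_i$. As $\dot s_i\le C_1\|y\|$, we get $0<\|y\|\le C_1\dot\lambda_i$. Normalize the pair to $\dot\lambda_i=1$ and apply stability to the other neurons. $\square$

## 4. The reference image

Theorem 3.3 describes only a small neighborhood of the Dirac PSF. To exclude stationary points elsewhere, we add regions from which $t$ can be read for every $t\in Q$. For a constant $H$ define
$$U_s(i)=Hi+\frac{i^3-i}6+sH-s^2(1-s)+s^2i+s\,\frac{i(i-1)}2.$$
A *ramp* in direction $k$ with center $o$ is a box $|j-o|_\infty\le4n+1$ in $\Omega$ on which $\bar u_j=U_0(j_k-o_k)$. On the concentric box of radius $4n$ this gives $\bar z_j=U_0(i)-\mu i$, where $i=j_k-o_k$.

**Lemma 4.1.** *Let $H$ be a sufficiently large integer, depending only on $\alpha$ and $\mu$. Suppose that $z=\bar z$ on the box of radius $4n$, that $\gamma\le1$, and that $CZe^{-cn}\le1$, where $Z=n^4+\|z\|$. Then for every $t\in Q$, every state, every linearized pair and $i=0,1,2$,*
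$$|u_{o+ie_k}-U_{t_k}(i)|\le CZe^{-cn},\qquad|y_{o+ie_k}-\xi_k\,\partial_sU_{t_k}(i)|\le CZ^2e^{-cn}(|\xi|+\|y\|).$$

*Proof.* Write $s=t_k$. On functions of $j_k$ alone, $A(t)$ acts as $I+(s(1-s)-\mu)\Delta$, where $\Delta$ is the centered second difference. Since $\Delta U_s(i)=i+s$, substitution gives $A(t)U_s=K(t)^\top z$ inside the box. Also $U_s(i+1)-U_s(i)\ge H-1$, so the normalized gradient of $U_s$ is the constant $e_k$.

If a symmetric matrix $\mathcal A$ couples only pixels at bounded distance and $cI\le\mathcal A\le CI$, then $|(\mathcal A^{-1})_{jj'}|\le Ce^{-c|j-j'|}$. This follows from the Neumann series; compare [4]. We apply this estimate three times.

Let $e=u-U_s$, with $U_s$ cut off outside the box, so that $\|e\|\le CZ$. Inside the box $A(t)e=-\alpha\nabla^\top p$. Hence $|e_j|\le C'+CZe^{-cn}\le C'+1$ on the box of radius $3n$, with $C'$ independent of $H$. Take $H\ge3C'+7$. On the box of radius $3n-1$, the segment from $(\nabla U_s)_j$ to $(\nabla u)_j$ then stays outside the disc of radius $2$.

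On that box we therefore have $p_j-e_k=D_j(\nabla e)_j$, where $0\le D_j\le I$ is an averaged Hessian of $|\cdot|$. Set $D_j=0$ elsewhere. Then $(A(t)+\alpha\nabla^\top D\nabla)e$ vanishes on the box of radius $3n-2$ and has norm at most $CZ$. Thus $|e_j|\le CZe^{-cn}$ on the box of radius $2n$.

Finally, let $e'=y-\xi_k\partial_sU_s$ with the same cutoff. Let $D_j$ now be the Hessian of $|\cdot|$ at $(\nabla u)_j$ on the box of radius $2n-1$, and zero elsewhere. By (4), on the box of radius $2n-2$,
$$(A(t)+\alpha\nabla^\top D\nabla)e'=-(D_tA(t)\xi)e-\alpha\xi_k\nabla^\top D\nabla\partial_sU_s.$$
Here $\nabla\partial_sU_s$ is parallel to $e_k$ and $|D_je_k|\le C|(\nabla e)_j|$. The right side is thus at most $CZ^2e^{-cn}|\xi|$ at each pixel. As $\|e'\|\le\|y\|+CZ|\xi|$, the second estimate follows. $\square$

The increments $\iota_i=U_s(i)-U_0(i)$ satisfy
$$s=\iota_2-2\iota_1+\iota_0,\qquad s^2=\iota_1-\iota_0,\qquad s^3=\iota_0-Hs+s^2.$$
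Suppose there is one ramp in each direction. Let $P(t)=\sum_kP_k(t_k)$, where each $P_k$ is a rational polynomial of degree at most three without constant term. The identities above give a rational image $\chi_P$, supported on $3d$ pixels and depending linearly on $P$, that reads off $P(t)$. If $Z\le M$, the coefficients of $P$ are at most $M^3$ in modulus, and $n\ge C\log(M/\eta)$, then for all $t\in Q$ and all linearized pairs
$$|\langle\chi_P,u-\bar u\rangle-P(t)|\le\eta^2,\qquad|\langle\chi_P,y\rangle-DP(t)\xi|\le\eta^2(|\xi|+\|y\|).\tag{13}$$

**Theorem 4.2** (Realization of networks). *Given a network $f$ with $d\le2$ inputs, an integer $N\ge1$ and a rational $\tau_0\in(0,1)$, one can compute in polynomial time rational images $z,u_{\rm ref}$ and numbers $\rho,\eta\in(0,\frac18)$. The intensities are bounded by a fixed polynomial in $|\Omega|$. With $\varepsilon=\eta^2$, the following holds for every $\gamma\in[0,\eta^3]$.*

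*(i) Up to an additive constant, $\widehat J_\gamma(\eta x)/(\rho\eta)$ is within $\tau_0$ of $f(x)$ on $[0,N]^d$.*

*(ii) If $t\in Q$ is $\varepsilon$-C-stationary ($\gamma=0$) or $\varepsilon$-stationary ($\gamma>0$), then $x=t/\eta$ lies in $[0,N+1]^d$. Moreover, some $\theta$ that is $\tau_0$-admissible at $x$ satisfies, for each $k$,*
$$D_\theta f(e_k)\ge-\tau_0\ \text{ if }x_k\le N,\qquad D_\theta f(e_k)\le\tau_0\ \text{ if }x_k>0.$$

*(iii) If $t$ is $\varepsilon$-M-stationary, this $\theta$ also satisfies $\partial_if(\theta)\ge-\tau_0$ whenever $0<\theta_i<1$.*

*Proof.* Choose $\Lambda\ge1+\max_{\theta,k}|D_\theta f(e_k)|$ of polynomial encoding length. Apply section 3 to
$$\tilde f(x)=f(x)+\Lambda\sum_k(x_k-N-\tfrac12)_+,\qquad\tau=\frac{\tau_0}{8N+16},\qquad M=2^{k_0},$$
where $k_0$ is the input length plus a large constant. After $t_*$, choose $\rho$ and then $\eta$ sufficiently small, and then $n$ as required for (13).

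Place $T$ and the $d$ ramps in a square $\Omega$, at distance at least five from each other and from its boundary. Let $\bar u$ vanish elsewhere. Obtain $z$ by rounding the irrational entries of $\bar z+\eta b$, with total error at most $\eta^2$. The quantities $n$, $|\Omega|$, $\|\bar u\|$ and $Z$ are bounded by a fixed polynomial in $k_0$. The assumed bounds by $M=2^{k_0}$ are therefore valid.

Put
$$u_{\rm ref}=\bar u-\chi_P-\rho\psi,\qquad P(t)=\tfrac\kappa2|t|^2-DR(0)t,$$
where $\kappa$ is a large constant integer multiple of $\lceil Z\rceil^2$. Since $\rho\|\psi\|\le1$, the intensities are polynomially bounded. We have
$$\widehat J_\gamma(t)=\text{const}+\tfrac12\|u-\bar u\|^2+\langle\chi_P+\rho\psi,u-\bar u\rangle+R(t),\tag{14}$$
and (3) gives $\|u-\bar u\|\le CZ|t|+C_1\eta$. For $t\in\eta[0,N]^d$, (13) shows that (14) equals $\text{const}+\rho\langle\psi,u-\bar u\rangle$ up to $C_1\eta^2$. Theorem 3.3(i) now gives (i).

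Let $t$ be as in (ii), and let $\xi=\pm e_k$ be feasible. Lemma 2.2(ii), (13) and the choice of $\kappa$ imply
$$0\le\kappa\langle t,\xi\rangle+\tfrac\kappa4|t|+\rho\langle\psi,y\rangle+C_1\eta.\tag{15}$$
If $t\neq0$, let $t_k$ be its largest coordinate and take $\xi=-e_k$. Then
$$\tfrac\kappa4|t|\le\rho\langle\psi,y\rangle+C_1\eta\le C_1\rho.$$
Hence $|t|\le t_*$, and Theorem 3.3 applies. The same inequality gives $\langle\psi,y\rangle\ge-\tau$, so $D_\theta\tilde f(e_k)\le2\tau$. If $x_k>N+1$, admissibility would force slope $1$ at the neuron $(x_k-N-\frac12)_+$, and thus $D_\theta\tilde f(e_k)\ge1$. Therefore $x\in[0,N+1]^d$, and $\tau(1+|x|)\le\tau_0/4$.

Now $\kappa|t|\le C_1\eta$, so (15) gives $D_\theta\tilde f(\xi)\ge-2\tau$ for every feasible $\xi=\pm e_k$. The added neurons contribute a nonnegative amount to $D_\theta\tilde f(e_k)$, and nothing if $x_k\le N$. This proves (ii).

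For (iii), the pair of Theorem 3.3(iii) satisfies
$$0<\langle u-u_{\rm ref},y\rangle\le C_1\eta+\rho(\partial_if(\theta)+\tau).\qquad\square$$

**Corollary 4.3.** *For every $k$ there is a two-tap instance with polynomially many pixels in $k$ for which $\widehat J_0$ has at least $2^k$ local minimizers.*

*Proof.* Apply Theorem 4.2(i), with $N=1$ and $\tau_0=\frac14$, to the $(k+2)$-fold iterate of the tent map $2x-4(x-\frac12)_+$. There is a local minimizer between any two consecutive peaks. $\square$

## 5. Complexity of calibration

### 5.1. A network with controlled derivatives

Let $N+1=2^{l_0+3}$, and fix a residue $o\in\{0,\dots,7\}$. For a scalar $x$, start with $y=x-o+4$. For $l=l_0-1,\dots,0$ put
$$\mathsf b_l=(y-2^{l+3}+\tfrac12)_+-(y-2^{l+3}-\tfrac12)_+,\qquad y\leftarrow y-2^{l+3}\mathsf b_l.$$
This *decoder* returns $\mathsf b_l\in[0,1]$ and $\tilde g=o+\sum_l2^{l+3}\mathsf b_l$.

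Suppose $x$ is within $3$ of some $g\in\{0,\dots,N\}$ with $g\equiv o\pmod 8$. Then the $\mathsf b_l$ are Boolean and $\tilde g=g$. The two neurons of each bit have arguments of the same sign and of modulus at least $\frac12$. Hence $D_\theta\mathsf b_l=0$ for every $\frac1{100}$-admissible $\theta$. Boolean circuits can be appended by means of the gates $1-\mathsf b$ and $(\mathsf b+\mathsf b'-1)_+$, which preserve $[0,1]$.

Now let $\mathcal G=\{0,\dots,N\}^2$. Suppose Boolean circuits assign to each $g\in\mathcal G$ an integer $c_g\in[0,\bar c]$ and a point $g^+\in\mathbb Z^2$ with $|g^+-g|_\infty\le5$. Put $\Lambda=4(\bar c+13)$ and
$$\Phi_g(x)=c_g+|x-g^+|_1+\Lambda\sum_k\big[(x_k-g_k-2)_++(g_k-x_k-2)_+\big].$$

**Lemma 5.1.** *One can construct in polynomial time a network $f$ with the following properties, for all $x\in[0,N+1]^2$ and all $\theta$ that are $\frac1{100}$-admissible at $x$.*

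*(a) $f(x)\le\Phi_g(x)$ whenever $|x-g|_\infty\le\frac52$.*

*(b) The vector $(D_\theta f(e_1),D_\theta f(e_2))$ is a convex combination of vectors $s$. Each $s$ belongs to some $g\in\mathcal G$ with $|x-g|_\infty\le\frac52$ and $\Phi_g(x)\le f(x)+1$, and satisfies*
$$s_k\ge1\ \text{ if }x_k>\max(g_k^++\tfrac14,\ g_k-\tfrac32),\qquad s_k\le-1\ \text{ if }x_k<\min(g_k^+-\tfrac14,\ g_k+\tfrac32).$$

*(c) If $\partial_if(\theta)>-1$ whenever $0<\theta_i<1$, then the combination consists of a single vector.*

*Proof.* For each of the 64 residue classes modulo 8, decode both coordinates and run the circuits. Insert the results into the formula for $\Phi_g(x)$, reading $c_g$ in binary and using $|y|=2y_+-y$. Add $\Lambda(N+1)\sum\min(\mathsf b,1-\mathsf b)$, summed over the decoded bits. Call the resulting functions $\Psi_1,\dots,\Psi_{64}$. Put
$$f^1=\Psi_1,\qquad f^l=f^{l-1}-(f^{l-1}-\Psi_l)_+,\qquad f=f^{64}=\min_l\Psi_l.$$
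Correct decoding gives (a). Taking $g$ with $|x-g|_\infty\le1$, we get $f(x)\le\bar c+12$.

Let $\theta^l$ be the slope at the neuron $(f^{l-1}-\Psi_l)_+$, and set $\theta^1=1$. Then $D_\theta f$ is the convex combination of the $D_\theta\Psi_l$ with coefficients $\theta^l\prod_{l'>l}(1-\theta^{l'})$. By admissibility, a positive coefficient implies $\Psi_l(x)\le f(x)+1\le\Lambda/4$.

Consider such an $l$. All terms of $\Psi_l$ are nonnegative. The two penalties therefore show that $|x-\tilde g|_\infty\le\frac94$, and that $|\tilde g-g|_\infty\le\frac14$ for some $g\in\mathcal G$ of the class. Thus $|x-g|_\infty\le\frac52$ and the decoding is exact. So $\Psi_l(x)=\Phi_g(x)$, and all decoded quantities have derivative zero. The inequalities in (b) can now be read from the formula for $\Phi_g$.

For (c), take the last $l$ with $\theta^l>0$. If $l>1$, its neuron has weight $-1$. Hence $\theta^l=1$ in either case. $\square$

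### 5.2. Three taps

We use two known hard problems.

The first is CLS-hard by [6], even with its promise. We are given rational $\varepsilon_0,L_0>0$ and circuits that evaluate, in polynomial time, a function $\mathcal F$ on $[0,1]^2$ and its gradient. Both are promised to be $L_0$-Lipschitz. The task is to find $y$ such that, for each $k$, $\ \partial_k\mathcal F(y)\le\varepsilon_0$ if $y_k>0$ and $\partial_k\mathcal F(y)\ge-\varepsilon_0$ if $y_k<1$.

The second, ITER, is PLS-complete; see [6, 10]. We are given a circuit $S:\{0,\dots,N\}\to\{0,\dots,N\}$ with $S(0)>0$. The task is to find $i$ with $S(i)>i$ and $S(S(i))\le S(i)$.

Completeness below means polynomial-time reducibility in both directions to a complete problem.

**Theorem 5.2** (C-stationarity and smoothing). *Fix $\alpha,\mu,R$ as in section 2, and let $d=2$. The search problem for $\varepsilon$-C-stationarity is CLS-hard. The search problem for the smoothed model, with $\gamma>0$ part of the input, is CLS-complete. Hardness holds for polynomially bounded intensities.*

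*Proof.* Take $N\ge12L_0/\varepsilon_0$ of the form used in section 5.1, and put
$$c_g=\Big\lfloor\frac{40N}{\varepsilon_0}\big(\mathcal F(g/N)-\mathcal F(0)+2L_0\big)\Big\rfloor,\qquad g_k^+=g_k-5\operatorname{sign}\partial_k\mathcal F(g/N).$$
Apply Lemma 5.1 and then Theorem 4.2 with $\tau_0=\frac1{100}$. In the smoothed case take $\gamma=\eta^3$. A solution of the search problem, divided by $\eta$, is a point $\hat x$ within $\frac18$ of some $x$ as in Theorem 4.2(ii). Put $y_k=0$ if $\hat x_k\le1$, $\ y_k=1$ if $\hat x_k\ge N-1$, and $y_k=\hat x_k/N$ otherwise. We claim that $y$ solves the given instance.

Suppose $y_k>0$ and $\partial_k\mathcal F(y)>\varepsilon_0$. Then $x_k>0$. As $|Ny-x|_\infty\le\frac98$, we have $\partial_k\mathcal F(x'/N)>\varepsilon_0/2$ for all $x'\in[0,N]^2$ with $|x'-x|_\infty\le\frac52$. Every $g$ in Lemma 5.1(b) thus has $g_k^+=g_k-5<x_k-\frac14$.

If such a $g$ had $x_k\le g_k-\frac32$, then $g'=g-e_k$ would lie in $\mathcal G$ and satisfy $|x-g'|_\infty\le\frac52$. Passing from $g$ to $g'$ lowers $c_g$ by at least $19$, raises the $\ell^1$ term by at most $15$, and does not raise the penalty. We would get $f(x)\le\Phi_{g'}(x)\le\Phi_g(x)-4$, contrary to Lemma 5.1(b).

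Hence all $s_k\ge1$, and $D_\theta f(e_k)\ge1$. This contradicts Theorem 4.2(ii). The case $y_k<1$, $\ \partial_k\mathcal F(y)<-\varepsilon_0$ is symmetric, since then $x_k\le N$. This proves hardness.

For membership, note that $\varphi_\gamma''$ is Lipschitz with constant $C\gamma^{-2}$. By (3) and the differentiated state equation, $D\widehat J_\gamma$ has a Lipschitz constant $L_1\ge1$ of polynomial encoding length. Both $\widehat J_\gamma$ and its gradient can be approximated in polynomial time.

Let $t^+$ be the projection of $t-D\widehat J_\gamma(t)^\top/L_1$ onto $Q$. If $|t^+-t|\le\varepsilon/(2L_1)$, then $t^+$ is $\varepsilon$-stationary and $t$ is a solution. Finding such an approximate fixed point of a polynomially computable Lipschitz map is in PPAD [5]. It is also in PLS: a step lowers $\widehat J_\gamma$ by at least $\frac{L_1}2|t^+-t|^2$, so rounded steps on a sufficiently fine grid decrease a rounded potential until a solution is reached. Finally, $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ by [6]. $\square$

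**Theorem 5.3** (M- and B-stationarity). *Fix $\alpha,\mu,R$ as in section 2, and let $d=2$. The search problems for $\varepsilon$-M-stationarity and $\varepsilon$-B-stationarity are PLS-hard, even for polynomially bounded intensities.*

*Proof.* By section 2 it suffices to treat M-stationarity. Take an ITER instance, padded so that $N$ has the required form. Mark $g\in\mathcal G$ if $g_2\le g_1$ and at least one of the following holds:

- $S(g_1)>g_1$;
- $S(g_2)>g_2$ and $g_1\le S(g_2)$.

The origin is marked. Put $c_g=10(2N-g_1-g_2)$ at marked points and $c_g=10(2N+g_1+g_2)$ at the others.

At an unmarked point, obtain $g^+$ by lowering a positive coordinate by one. At a marked point, let $g^+$ be a marked point among $g+e_1,g+e_2$ if there is one, and let $g^+=g$ otherwise. Then $c_{g^+}\le c_g-10$ unless $g^+=g$.

Suppose $g^+=g$. Then $S(g_1)\le g_1$, since otherwise $g+e_2$ would be marked if $g_2<g_1$, and $g+e_1$ would be marked if $g_2=g_1$. So $g$ is marked by the second rule. As $g+e_1$ is not marked, $g_1=S(g_2)$. Thus $g_2$ solves ITER.

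Apply Lemma 5.1 and Theorem 4.2 with $\tau_0=\frac1{100}$, and let $\eta x$ be $\varepsilon$-M-stationary. By Theorem 4.2(iii) and Lemma 5.1(c), $D_\theta f(e_k)=s_k$ for a single vector $s$, belonging to some $g$. Since $g^+\in\mathcal G$ and $|g^+-g|_1\le1$, Theorem 4.2(ii) and Lemma 5.1(b) force $|x-g^+|_\infty\le\frac14$. Therefore
$$c_g\le\Phi_g(x)\le f(x)+1\le\Phi_{g^+}(x)+1\le c_{g^+}+\tfrac52.$$
It follows that $g^+=g$. Rounding any point within $\frac18$ of $x$ recovers $g$. $\square$

### 5.3. Two taps

The last theorem shows that three taps are needed for the preceding bounds, while two suffice for global optimization to be hard.

**Theorem 5.4.** *Fix $\alpha,\mu,R$ as in section 2, and let $d=1$.*

*(i) All four search problems of section 2 are solvable in polynomial time.*

*(ii) For every fixed $\varrho<\frac12$, it is NP-hard to compute a point within $\varrho$ of a global minimizer of $\widehat J_0$ on $[0,1]$, even for polynomially bounded intensities.*

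*Proof.* (i) Take a dyadic grid in $[0,1]$ of spacing $\zeta\le\varepsilon$, and fix a deterministic approximation of $\widehat J_\gamma$ with error at most $\varepsilon\zeta/8$. Bisection, comparing adjacent grid values, finds a discrete local minimizer $\hat t$ of this approximation with $O(\log(1/\zeta))$ evaluations.

The function $\widehat J_\gamma(t)+\varepsilon(t-\hat t)^2/(2\zeta)$ is larger at the grid neighbors of $\hat t$ than at $\hat t$. It thus has a local minimizer on $Q$ within $\zeta$ of $\hat t$. The added term has slope at most $\varepsilon$ there. That point is therefore $\varepsilon$-stationary if $\gamma>0$, and $\varepsilon$-B-, M- and C-stationary if $\gamma=0$.

(ii) Given a Boolean formula, feed it with the bits of the decoder for residue $0$. Let $O(\mathsf b)$ be the output, and let $\Lambda'$ be a Lipschitz constant of $O$ for the $\ell^1$ norm, of polynomial encoding length. Put
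$$f=\Lambda'\sum_l\min(\mathsf b_l,1-\mathsf b_l)-O(\mathsf b).$$
If the formula is unsatisfiable, then $f\ge0$. Otherwise $f=-1$ somewhere in $[0,N]$.

Use the construction of Theorem 4.2 with $\tau_0=\frac1{20}$ and $t_*<\frac12-\varrho$, but with a different polynomial $P$. The function
$$\Phi(t)=\tfrac12\|u-\bar u\|^2+\rho\big(\langle\psi,u-\bar u\rangle-\eta f_0\big)$$
does not depend on $P$. Its modulus and its Lipschitz constant are at most $CZ^2$. Solve the lower-level problem at $t=1$ approximately, and choose a rational $\kappa'$ with
$$-0.6\rho\eta\le\Phi(1)+\kappa'\le-0.4\rho\eta.$$
Put $P(t)=R(0)-R(t)+\kappa t^2(1-t)+\kappa't^2$, with $\kappa$ a large constant multiple of $\lceil Z\rceil^2$. By (13) and (14), $\widehat J_0$ agrees, up to a constant and an error of at most $\eta^2\le\rho\eta/100$, with
$$J^*(t)=\Phi(t)+\kappa t^2(1-t)+\kappa't^2.$$
We distinguish three intervals.

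- On $[\frac12,1]$, the choice of $\kappa$ gives $J^*(t)\ge J^*(1)+(1-t)$.
- On $[t_*,\frac12]$, we have $J^*(t)\ge t_*^2-C_1\rho>0$.
- On $[0,t_*]$, Theorem 3.3(i) gives $J^*(\eta x)\ge\rho\eta\big(\tilde f(x)-\tau(1+x)\big)$. For $x\le N$ it also gives $J^*(\eta x)\le\rho\eta(f(x)+0.1)$.

If the formula is satisfiable, then $\min J^*\le-0.9\rho\eta$, and all global minimizers of $\widehat J_0$ lie in $[0,t_*]$. If it is not, then $\tilde f(x)\ge(x-N-\frac12)_+$, so $J^*\ge-0.1\rho\eta$ on $[0,\frac12]$. All global minimizers then lie in $[1-2\eta^2,1]$. Comparing a $\varrho$-approximate minimizer with $\frac12$ decides satisfiability. $\square$

**Remark 5.5.** By (3), grid search finds $\hat t$ with $\widehat J_0(\hat t)\le\min\widehat J_0+\varepsilon^2/2$ in time polynomial in the input length, the largest intensity and $1/\varepsilon$. A minimizer of $\widehat J_0+\frac12|\cdot-\hat t|^2$ lies within $\varepsilon$ of $\hat t$ and is $\varepsilon$-B-, M- and C-stationary. For polynomially bounded intensities, polynomial dependence on $1/\varepsilon$ is thus attainable. With three taps, Theorem 5.2 excludes polynomial dependence on $\log(1/\varepsilon)$, for the method of [9] and for any other, unless every problem in CLS can be solved in polynomial time.
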